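\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T5]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\pred}{\mathrm{pred}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Bounds for Online Non-Linear Packing with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thắng and D\"urr proposed a primal-dual framework for online packing with a non-linear objective and a predicted solution. Its stated robustness degrades only logarithmically in the confidence parameter and the row sparsity. We show that no algorithm has this guarantee, and we replace it with tight ones. Under their hypotheses we determine the optimal robustness exactly. Under bounded singleton densities and a smoothness condition that covers all monotone submodular functions, we give a new primal-dual algorithm whose loss is logarithmic in the parameters of the instance, and we prove a lower bound with the same leading constant. For monotone submodular objectives, the best robustness at consistency $1-\eta$ is $\eta/(\Lambda\pm O(\log\Lambda))$ for large $\Lambda$, where $\Lambda=d\bigl(1-(\rho k+\rho\eta md)^{-1/d}\bigr)$. Here $m$ is the number of resources, $d$ and $k$ are the row and column sparsities, and $\rho$ is the spread of the singleton densities.
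\end{abstract}

\section{Introduction}

An online algorithm has to commit to each decision before it sees the rest of its input. In a packing problem this forces it to hold back capacity for valuable requests that may never come.

A prediction of the optimal solution can reduce this waste, but it may be wrong. Following \cite{LV,PSK}, one therefore asks for two guarantees at once. \emph{Consistency} compares the algorithm with the prediction, and \emph{robustness} compares it with the optimum.

Bamas, Maggiori and Svensson \cite{BMS} obtained such guarantees for linear covering problems by the online primal-dual method. Thắng and D\"urr \cite{TD} turned to packing problems with non-linear objectives. They stated a general upper bound and asked for lower bounds in terms of the smoothness of the objective and the confidence in the prediction. We prove such lower bounds. They show that the upper bound of \cite{TD} has to be revised, and we give algorithms that match them.

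\subsection{Problem and Model}

\paragraph{Packing problem.}
There is a finite set $\cE$ of elements and there are $m$ resources of capacity one. Element $e$ consumes an amount $b_{i,e}\ge0$ of resource $i$. A vector $x\in[0,1]^{\cE}$ is \emph{feasible} if $\sum_e b_{i,e}x_e\le1$ for all $i$, and a set is feasible if its characteristic vector is.

\paragraph{Objective function.}
Let $f:2^{\cE}\to\mathbb{R}_{\ge0}$ be monotone. We maximize its multilinear extension $F(x)=\E[f(X)]$, where $X$ contains each $e$ independently with probability $x_e$. The function $F$ is affine in each coordinate, with partial derivatives $\nabla_eF(x)=\E[f(X\cup\{e\})-f(X\setminus\{e\})]$. If $f$ is submodular, then $\nabla F$ is coordinatewise non-increasing, so $F$ is concave along non-negative directions \cite{CCPV}. Like \cite{TD}, we study fractional solutions and assume that $F$ can be evaluated.

\paragraph{Online packing problem.}
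Elements are released in adversarial order, and their number is unknown. With $e$ the algorithm receives the column $(b_{i,e})_i$ and a prediction $x^\pred_e\in\{0,1\}$, and it must fix $x_e$ for good. It can query $f$ on sets of released elements only. Its solution must always be feasible. We write $\cA(I)$ for its expected value on instance $I$, and $\cO(I)$ for the fractional optimum. We put $\cP(I)=F(x^\pred)$ if $x^\pred$ is feasible and $\cP(I)=0$ otherwise. The algorithm is \emph{$C$-consistent} if $\cA(I)\ge C\,\cP(I)$ for all $I$, and \emph{$R$-robust} if $\cA(I)\ge R\,\cO(I)$ for all $I$.

For a confidence parameter $\eta\in(0,1]$, let
\[
r(\eta)=\inf\bigl\{F((1-\eta)u)/F(u)\ :\ u\in[0,1]^{\cE},\ F(u)>0\bigr\}.
\]
This objective-dependent quantity is the consistency used in \cite{TD}, whose parameter $\eta_0$ corresponds to our $\eta=\eta_0/(1+\eta_0)$. For submodular $f$, concavity gives $r(\eta)\ge1-\eta$.

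\paragraph{Parameters.}
Each resource is used by at most $d$ elements, where $d\ge2$. Each element uses at most $k$ resources, where $1\le k\le m$. The \emph{singleton value} of $e$ is $w_e=f(\{e\})-f(\emptyset)=\nabla_eF(0)$. The \emph{density spread} $\rho\ge1$ satisfies
\[
w_e/b_{i,e}\ \le\ \rho\, w_{e'}/b_{i,e'}\qquad\text{whenever } b_{i,e},\,b_{i,e'},\,w_{e'}>0 .
\]
The parameter used in \cite{TD} is instead $\rho_0$, the largest ratio between two positive coefficients of a row. The two agree when all singleton values are equal and positive. Algorithms are given the bounds $d,k,\rho$ on which their guarantee depends. All our algorithms for monotone objectives are deterministic, and all our lower bounds allow randomization.

\subsection{Approach and Contribution}

\begin{definition}
Let $0<\lambda\le1$ and $\mu\ge0$. The objective is \emph{strongly $(\lambda,\mu)$-smooth} if
\begin{equation}\label{eq:smooth}
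\sum_{e\in S}\nabla_eF(x^e)\ \ge\ \lambda f(S)-\mu F(x)
\end{equation}
for all $S\subseteq\cE$, all $x\in[0,1]^{\cE}$ and all vectors $0\le x^e\le x$. It is \emph{$(\lambda,\mu)$-locally smooth} if \eqref{eq:smooth} holds whenever $x^e=x$ for all $e$.
\end{definition}

Local smoothness is the hypothesis of \cite{TD}. Conditions in which each element is evaluated at its own point go back to Thắng \cite{Thang}. Linear functions are strongly $(1,0)$-smooth, and monotone submodular functions are strongly $(1,1)$-smooth (Lemma~\ref{lem:sub}).

Theorem~1 of \cite{TD} asserts that for locally smooth objectives some $r(\eta)$-consistent algorithm has robustness
\begin{equation}\label{eq:claim}
r(\eta)\cdot\frac{\lambda}{2\ln(1+d\rho_0/\eta_0)+\mu}.
\end{equation}
This fails already for $f(S)=|S|$. Take two resources and three elements with columns $(1,1)$, $(1,0)$, $(0,1)$ and predictions $0,1,1$, so that $d=2$ and $\rho_0=1$. The input may end after the first element, so $R\le\E[x_1]$. On the whole input, consistency requires $2C\le2-\E[x_1]$. With $C=1/(1+\eta_0)$ we get $R\le2\eta_0$, which is below \eqref{eq:claim} for small $\eta_0$. (The stopping rule in \cite{TD} gives dual feasibility for the inflated coefficients $b_{i,e}/\eta_0$, but not for the original ones.)

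Our main result gives the correct logarithmic bound. Define
\begin{equation}\label{eq:Lambda}
\begin{gathered}
\theta=\rho\,(k+\eta md),\qquad \Lambda=d\bigl(1-\theta^{-1/d}\bigr)\le\min\{d,\ln\theta\},\\
\Lambda^+=\Lambda+\ln(\Lambda+2)+5,\qquad \Lambda^-=\Lambda-3\ln(\Lambda+2)-5 .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1]$ there is an algorithm that is $r(\eta)$-consistent and
\[
\frac{\lambda}{\mu+\Lambda^+/\eta}\text{-robust}
\]
for every strongly $(\lambda,\mu)$-smooth objective. It does not need to know $\lambda$ or $\mu$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix any values of $m,d,k,\rho$ and $\eta$.
\begin{enumerate}
\item[(i)] If an algorithm is $(1-\eta)$-consistent and $R$-robust for monotone submodular objectives, then $R\,\Lambda^-\le\eta$.
\item[(ii)] Let $m\ge2$ and $\lambda\le\min\{1,\mu\}$. If an algorithm is $r(\eta)$-consistent and $R$-robust for strongly $(\lambda,\mu)$-smooth objectives, then
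\[
R\ \le\ \frac{\lambda}{\max\{\mu,\Lambda^-/\eta\}}+2^{-\lfloor m/2\rfloor\lfloor d/2\rfloor}.
\]
\end{enumerate}
\end{theorem}

Since $\Lambda\le d$, for fixed $\lambda,\mu,\eta$ as in (ii) the optimal robustness is $(1+o(1))\lambda\eta/\Lambda$ as $\Lambda\to\infty$. This holds whatever the relative growth of $m,d,k$ and $\rho$.

Theorem~\ref{thm:main} does not have the same hypotheses as \cite{TD}. Under the original hypotheses we can solve the problem exactly.

\begin{theorem}\label{thm:exact}
Let $s=\min\{\eta/(d-1),\,1/d\}$. For $(\lambda,\mu)$-locally smooth objectives and row sparsity $d$, with no bound on $m$ or $\rho$, the largest robustness of an $r(\eta)$-consistent algorithm is exactly
\[
\frac{\lambda}{\mu}\bigl(1-\exp(-\mu s)\bigr),
\]
read as $\lambda s$ when $\mu=0$. The value is the same if all $b_{i,e}$ lie in $\{0,1\}$.
\end{theorem}

So bounds on $d$ and $\rho_0$ alone allow no more than $\lambda\eta/(d-1)$. Strong smoothness cannot be dropped from Theorem~\ref{thm:main} either: with local smoothness alone the robustness is $O(1/\sqrt d)$, even for $m=1$ and $\rho=2$ (Proposition~\ref{prop:local}).

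The algorithm of Theorem~\ref{thm:main} gives a share $1-\eta$ of each resource to the prediction and sells the rest at increasing prices. The difficulty is that marginal values can be arbitrarily small, so there is no natural lowest price at which to start. We use a \emph{reserve price} with two parts, one proportional to the current marginal value and one to the value collected so far. By monotonicity these two quantities add up to at least $w_e$, so singleton values suffice to control the range of prices. We also charge each element the price reached \emph{after} it is served. This is what improves $\ln\theta$ to $d(1-\theta^{-1/d})$.

The framework has the following applications.
\begin{itemize}
\item \textbf{Linear objectives.} One may take $\theta=k\rho$, and the resulting bound is again tight up to lower-order terms (Proposition~\ref{prop:linear}).
\item \textbf{Submodular objectives.} At consistency $1-\eta$ the optimal robustness $R$ satisfies $\Lambda^-\le\eta/R\le\Lambda^++1$ for all values of the parameters. No bound on the curvature or on marginal values is needed. For $\eta_0=1$, fixed $m$ and equal singleton values, our robustness is at least $1/((2+o(1))\ln(d\rho))$. This is twice the worst-case value of \eqref{eq:claim}. With randomization and fixed $\eta$, the same leading term $\eta/\Lambda$ is attainable without monotonicity (Proposition~\ref{prop:nonmon}).
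\end{itemize}

\subsection{Related work}

Buchbinder and Naor \cite{BN} introduced the primal-dual scheme for online linear packing on which we build, and they proved logarithmic upper and lower bounds. Sharp leading constants are known in special cases. These include online knapsack with small items \cite{ZCL} and fractional hypergraph matching, where Tr\"obst and Udwani \cite{TU} obtain $(1\pm o(1))/\ln k$. The first part of our reserve price plays the role of their initial price. The form $d(1-\theta^{-1/d})$ is familiar from one-way trading with a known number of days, studied by El-Yaniv, Fiat, Karp and Turpin \cite{EFKT}. Our lower bounds reuse the rising prices of \cite{EFKT,ZCL} and the shrinking supports of \cite{BN,TU}.

For non-concave objectives, the use of configuration programs and smoothness is due to Thắng \cite{Thang}. Apart from \cite{Thang,TD}, the closest result is by Sadeghi, Eghbali and Fazel \cite{SEF}. They treat monotone DR-submodular objectives without predictions, when each variable belongs to one budget and the objective is a sum over budgets. Their ratio is logarithmic in the spread of the \emph{marginal} densities over the feasible region. It gives no guarantee once a marginal value vanishes, as is common for coverage functions. Singleton values are a standard way to choose thresholds in streaming algorithms \cite{BMKK}. Those algorithms can discard elements, as can online algorithms with free disposal \cite{CJTW}. Proposition~\ref{prop:local} adapts a hard function of Elenberg, Dimakis, Feldman and Karbasi \cite{EDFK}.

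With predictions, Grigorescu, Lin and Song \cite{GLS} interpolate between the prediction and a black-box algorithm. They assume a concave objective, and a multilinear extension is concave only if it is affine. Our division of the capacity is the same idea. Daneshvaramoli et al.\ \cite{DKLSMH} show that such mixing is nearly optimal for one linear knapsack with a predicted critical value. We know of no earlier tight trade-off for packing with submodular or smooth objectives.

\section{Primal-Dual Framework with Reserve Prices}\label{sec:framework}

\paragraph{Formulation.}
We use the dual of the configuration program of \cite{Thang,TD}, with the constraints $x_e\le1$ made explicit. Suppose that numbers $\alpha_i,\beta_e\ge0$, $g_e$ and $\gamma$ satisfy
\begin{align}
\sum_i b_{i,e}\alpha_i+\beta_e&\ge g_e &&\text{for all } e,\label{eq:D1}\\
\gamma+\sum_{e\in S}g_e&\ge\lambda f(S)&&\text{for all } S\subseteq\cE.\label{eq:D2}
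\end{align}
Let $x^*$ be optimal. Averaging \eqref{eq:D2} over the random set drawn from $x^*$, and then using \eqref{eq:D1}, gives
\begin{equation}\label{eq:weak}
\lambda\,\cO(I)\ \le\ \gamma+\sum_e g_ex^*_e\ \le\ \gamma+\sum_i\alpha_i+\sum_e\beta_e .
\end{equation}

\paragraph{Algorithm.}
Put $\delta=1/(\Lambda+1)$ and $L=\Lambda+\ln(\Lambda+2)+1$. Call $e$ \emph{trusted} if $x^\pred_e=1$ and the predicted elements released so far, including $e$, form a feasible set. The set of all trusted elements is feasible. Algorithm~\ref{alg} builds a vector $y$ that ignores the prediction, and adds $1-\eta$ to the trusted coordinates.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Start with $y=0$ and $\alpha=0$.
\FOR{each released element $e$}
\STATE Let $y^e$ be the current vector $y$, and set $g_e\gets\min\{w_e,\nabla_eF(y^e)\}$.
\STATE For each $i$ with $b_{i,e}>0$, define the reserve price and the tentative price
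\[
\sigma_{i,e}=\delta\Bigl(\frac{g_e}{k\,b_{i,e}}+\frac{F(y^e)}{\eta m}\Bigr),\qquad
\alpha_i(t)=\frac{\alpha_i+t\,b_{i,e}\,\sigma_{i,e}}{1-t\,b_{i,e}} .
\]
\STATE Raise $t$ from $0$ until $t=1$ or $\sum_{i:\,b_{i,e}>0}b_{i,e}\alpha_i(t)\ge g_e$. Let $t_e$ be the final value.
\STATE Set $\alpha_i\gets\alpha_i(t_e)$ for each $i$ with $b_{i,e}>0$, and then $\beta_e\gets\max\{0,\,g_e-\sum_ib_{i,e}\alpha_i\}$.
\STATE Set $y_e\gets\eta t_e/L$.
\STATE Output $x_e=y_e+1-\eta$ if $e$ is trusted, and $x_e=y_e$ otherwise.
\ENDFOR
\end{algorithmic}
\caption{Packing with reserve prices.}\label{alg}
\end{algorithm}

The number $t_e$ is well defined. If $g_e=0$, then $t_e=0$. Otherwise each $\alpha_i(t)$ increases continuously and tends to infinity as $t$ approaches $1/b_{i,e}$, so the process stops before any denominator vanishes.

\paragraph{Dual variables.}
From now on $y$ denotes the final vector. We take the final prices $\alpha_i$, the numbers $\beta_e$ and $g_e$ set by the algorithm, and $\gamma=\mu F(y)$. When we discuss one element $e$, we write $\alpha_i$ and $\alpha_i'$ for the prices before and after it is processed. By construction,
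\begin{gather}
\alpha_i'-\alpha_i=t_e\,b_{i,e}\,(\alpha_i'+\sigma_{i,e})\qquad\text{if } b_{i,e}>0,\label{eq:update}\\
t_e>0\ \Longrightarrow\ \sum_ib_{i,e}\alpha_i'+\beta_e=g_e,\qquad\qquad \beta_e>0\ \Longrightarrow\ t_e=1.\label{eq:slack}
\end{gather}
Let $U_i$ be the largest density $w_e/b_{i,e}$ in row $i$. The algorithm does not know $U_i$, but its reserve prices are never far below it.

\begin{lemma}\label{lem:reserve}
If $t_e>0$ and $b_{i,e}\ge1/d$, then $\sigma_{i,e}\ge\delta U_i/\theta$.
\end{lemma}
\begin{proof}
The coordinate $e$ of $y^e$ is zero, so $\nabla_eF(y^e)+F(y^e)=F(y^e+\one_{\{e\}})\ge f(\{e\})\ge w_e$. Hence $g_e+F(y^e)\ge w_e$. Moreover $w_e\ge g_e>0$, because $t_e>0$. Therefore
\[
\sigma_{i,e}\ \ge\ \frac{\delta}{b_{i,e}}\Bigl(\frac{g_e}{k}+\frac{F(y^e)}{\eta md}\Bigr)\ \ge\ \frac{\delta}{k+\eta md}\cdot\frac{w_e}{b_{i,e}}\ \ge\ \frac{\delta U_i}{\theta}.\qedhere
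\]
\end{proof}

We will repeatedly use the function $\Gamma(J,T)=J(1-\exp(-T/J))$, for $J>0$ and $T\ge0$. Note that $\Lambda=\Gamma(d,\ln\theta)$. With $z=T/J$, the partial derivatives of $\Gamma$ are $1-(1+z)\exp(-z)$ and $\exp(-z)$. So $\Gamma$ is non-decreasing and $1$-Lipschitz in each argument. Also $T-T^2/(2J)\le\Gamma(J,T)\le T$.

\begin{lemma}\label{lem:primal}
For every resource $i$ we have $\sum_eb_{i,e}t_e\le L$. Consequently $x$ is feasible.
\end{lemma}
\begin{proof}
We may assume that some element of row $i$ has $t_e>0$, so that $\sigma:=\delta U_i/\theta>0$. The price of $i$ changes only when $t_e>0$, and then $b_{i,e}\alpha_i'\le g_e\le w_e$ by \eqref{eq:slack}. Hence it never exceeds $U_i$.

For each element of the row let $q_e=(\alpha_i+\sigma)/(\alpha_i'+\sigma)\in(0,1]$. The product of these ratios telescopes, so
\[
\prod_eq_e\ \ge\ \frac{\sigma}{U_i+\sigma}=\frac1{1+\theta/\delta}\ \ge\ \frac1{\theta(\Lambda+2)} .
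\]
Pad the list with ones until it has $d$ terms. The inequality of arithmetic and geometric means gives
\[
\sum_e(1-q_e)\ \le\ \Gamma\bigl(d,\ \ln\theta+\ln(\Lambda+2)\bigr)\ \le\ \Lambda+\ln(\Lambda+2).
\]
If $t_e>0$ and $b_{i,e}\ge1/d$, then \eqref{eq:update} and Lemma~\ref{lem:reserve} give
\[
b_{i,e}t_e=\frac{\alpha_i'-\alpha_i}{\alpha_i'+\sigma_{i,e}}\ \le\ \frac{\alpha_i'-\alpha_i}{\alpha_i'+\sigma}=1-q_e .
\]
The elements with $0<b_{i,e}<1/d$ contribute at most $1$ in total, since there are at most $d$ of them and $t_e\le1$. This proves the first claim.

It follows that $y$ uses at most $\eta$ of each resource. The trusted elements add at most $1-\eta$. Finally, $x_e\le\eta/L+1-\eta\le1$.
\end{proof}

\begin{lemma}\label{lem:dual}
If the objective is strongly $(\lambda,\mu)$-smooth, the dual variables satisfy \eqref{eq:D1} and \eqref{eq:D2}.
\end{lemma}
\begin{proof}
Constraint \eqref{eq:D1} holds when $\beta_e$ is set, and prices never decrease. Each $g_e$ equals $\nabla_eF(0)$ or $\nabla_eF(y^e)$, and both $0$ and $y^e$ are at most $y$. So \eqref{eq:D2} is an instance of \eqref{eq:smooth}.
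\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Robustness.}
As $F$ is affine in each coordinate, processing $e$ increases the value of the vector $y$ by $y_e\nabla_eF(y^e)\ge y_eg_e\ge0$. Hence $F(y^e)\le F(y)$ for all $e$, and
\begin{equation}\label{eq:gain}
\sum_et_eg_e\ \le\ \frac L\eta\,F(y).
\end{equation}
By \eqref{eq:slack} we have $\beta_e=t_e\beta_e$. Using \eqref{eq:update}, \eqref{eq:slack} and the fact that $e$ uses at most $k$ resources,
\[
\sum_i(\alpha_i'-\alpha_i)+\beta_e\ =\ t_eg_e+t_e\!\!\sum_{i:\,b_{i,e}>0}\!\!b_{i,e}\sigma_{i,e}
\ \le\ (1+\delta)\,t_eg_e+\frac{\delta F(y)}{\eta m}\sum_ib_{i,e}t_e .
\]
Sum over $e$, and apply \eqref{eq:gain} and Lemma~\ref{lem:primal}. Since $\delta L\le2$, the final dual variables satisfy
\begin{equation}\label{eq:cost}
\sum_i\alpha_i+\sum_e\beta_e\ \le\ (1+2\delta)\frac L\eta F(y)\ \le\ \frac{L+4}{\eta}F(y)=\frac{\Lambda^+}{\eta}F(y).
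\end{equation}
Lemma~\ref{lem:dual} and \eqref{eq:weak} now give $\lambda\,\cO(I)\le(\mu+\Lambda^+/\eta)F(y)$. Since $x\ge y$, we have $F(x)\ge F(y)$.

\smallskip\noindent\textbf{Consistency.}
If $x^\pred$ is feasible, every predicted element is trusted. Then $x\ge(1-\eta)x^\pred$, and so $F(x)\ge r(\eta)\,\cP(I)$. Otherwise $\cP(I)=0$.
\end{proof}

\subsection{Applications}

The formula for $\theta$ was used only in Lemma~\ref{lem:reserve}. We may therefore run the algorithm with any $\theta\ge1$ for which that lemma holds, defining $\Lambda$ and $\Lambda^+$ from $\theta$ as in \eqref{eq:Lambda}.

\subsubsection{Linear functions}

\begin{proposition}\label{prop:linear}
For objectives $f(S)=\sum_{e\in S}w_e$, take $\theta=k\rho$. Then Algorithm~\ref{alg} is $(1-\eta)$-consistent and $\eta/\Lambda^+$-robust. Every $(1-\eta)$-consistent and $R$-robust algorithm for these objectives has $R\,(\Lambda-3)\le\eta$.
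\end{proposition}
\begin{proof}
Here $g_e=w_e$, so $t_e>0$ implies $\sigma_{i,e}\ge\delta w_e/(kb_{i,e})\ge\delta U_i/(k\rho)$. Thus Lemma~\ref{lem:reserve} holds. Also $(\lambda,\mu)=(1,0)$ and $r(\eta)=1-\eta$. The lower bound is Lemma~\ref{lem:blocks} below, with $M=k$ and $a=R$.
\end{proof}

\subsubsection{Submodular functions}

\begin{lemma}\label{lem:sub}
Let $f$ be monotone and $0<\kappa\le1$. Suppose that
\[
f(A\cup\{e\})-f(A)\ \ge\ \kappa\,\bigl(f(B\cup\{e\})-f(B)\bigr)\qquad\text{whenever } A\subseteq B\text{ and } e\notin B.
\]
Then $f$ is strongly $(\kappa,\kappa)$-smooth. A monotone submodular function is strongly $(\lambda,\mu)$-smooth whenever $\lambda\le\min\{1,\mu\}$.
\end{lemma}
\begin{proof}
Draw $X$ from $x$ and $X^e$ from $x^e$ using common uniform thresholds, so that $X^e\subseteq X$. Order $S$, and let $S_e$ consist of the elements of $S$ before $e$. Then
\[
f(X^e\cup\{e\})-f(X^e\setminus\{e\})\ \ge\ \kappa\bigl(f(X\cup S_e\cup\{e\})-f(X\cup S_e)\bigr).
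\]
Indeed, the right side is zero if $e\in X$, and the hypothesis applies if $e\notin X$. Summing over $e\in S$ and taking expectations gives $\sum_{e\in S}\nabla_eF(x^e)\ge\kappa(f(S)-F(x))$. For submodular $f$ take $\kappa=1$. The left side is non-negative, so it is also at least $\lambda(f(S)-F(x))\ge\lambda f(S)-\mu F(x)$.
\end{proof}

For monotone submodular objectives, Algorithm~\ref{alg} is therefore $(1-\eta)$-consistent and $\eta/(\Lambda^++1)$-robust. Because all coordinates of $y$ are small, we can also remove the monotonicity assumption.

\begin{proposition}\label{prop:nonmon}
Consider non-negative submodular objectives with $f(\emptyset)=0$ that need not be monotone, and take $\theta=2\rho(k+md)$. There is a randomized algorithm that is $(1-\eta)$-consistent and $\eta/(\Lambda^++8)$-robust.
\end{proposition}
\begin{proof}
With probability $1-\eta$, select exactly the trusted elements. This gives the consistency. With probability $\eta$, run Algorithm~\ref{alg} with confidence parameter $1$ and with $g_e=\max\{0,\nabla_eF(y^e)\}$. It outputs $x=y$. Submodularity gives $g_e\le w_e$, and $\theta\ge4$ gives $\Lambda\ge3/4$ and $L\ge2$.

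We use \cite[Lemma~2.2]{BFNS}: if $h$ is non-negative and submodular, and a random set $X$ contains each element with probability at most $p$, then $\E[h(X)]\ge(1-p)h(\emptyset)$. All coordinates of $y$ are at most $1/L$. Taking $h=f(\cdot\cup\{e\})$ yields $g_e+F(y^e)\ge w_e/2$, so Lemma~\ref{lem:reserve} holds for the present $\theta$. Since $y_e>0$ only if $g_e=\nabla_eF(y^e)>0$, the proofs of Lemma~\ref{lem:primal} and \eqref{eq:cost} are unchanged.

Now draw $X$ from $y$. Submodularity and the choice $h=f(\cdot\cup S)$ give
\[
\sum_{e\in S}g_e\ \ge\ \sum_{e\in S}(1-y_e)\nabla_eF(y)\ \ge\ \E[f(X\cup S)]-F(y)\ \ge\ \Bigl(1-\frac1L\Bigr)f(S)-F(y).
\]
So \eqref{eq:weak} yields $(1-1/L)\,\cO(I)\le(L+5)F(y)$. For $L\ge2$ this implies $\cO(I)\le(L+12)F(y)=(\Lambda^++8)F(y)$.
\end{proof}

\section{Lower Bounds for Packing Problems}\label{sec:lower}

For numbers $(v_e)$ we write $v(S)=\sum_{e\in S}v_e$. Throughout, we use that the distribution of an algorithm's decisions on a prefix of the input does not depend on how the input continues.

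\subsection{Submodular objectives}

A \emph{ladder} on $M$ resources consists of disjoint feasible sets $E_1,\dots,E_{J+1}$ that use only these resources, levels $0<W_1\le\dots\le W_{J+1}$, and an objective $f=v+h$. With $\bar b_e=\frac1M\sum_ib_{i,e}$, we require that
\begin{itemize}
\item $0\le v_e\le W_j\bar b_e$ for $e\in E_j$, and $v(E_{J+1})=W_{J+1}$;
\item $h$ is monotone and submodular, with $h(\emptyset)=0$ and values in $[0,c]$.
\end{itemize}
The instance $I_j$ releases $E_1,\dots,E_j$ in this order. The predicted elements are those of $E_{J+1}$. For $a\ge0$, an algorithm is \emph{$a$-good} for the ladder if
\[
\cA(I_j)\ge a\,v(E_j)\ \text{ for all } j\le J,\qquad\text{and}\qquad \cA(I_{J+1})\ge(1-\eta)W_{J+1}.
\]
An algorithm that is $(1-\eta)$-consistent and $R$-robust on these instances is $R$-good.

\begin{lemma}\label{lem:ladder}
If an algorithm is $a$-good for a ladder, then
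\[
a\sum_{j=1}^Jv(E_j)\Bigl(\frac1{W_j}-\frac1{W_{j+1}}\Bigr)\ \le\ \eta+\frac c{W_1}.
\]
\end{lemma}
\begin{proof}
Let $\ell_j=\E\bigl[\sum_{e\in E_j}\bar b_ex_e\bigr]$ and $A_j=c+\sum_{j'\le j}W_{j'}\ell_{j'}$, so that $A_0=c$ and $A_j\ge\cA(I_j)$. Averaging the $M$ constraints and summing by parts,
\[
1\ \ge\ \sum_{j=1}^{J+1}\ell_j=\sum_{j=1}^{J+1}\frac{A_j-A_{j-1}}{W_j}
=\sum_{j=1}^JA_j\Bigl(\frac1{W_j}-\frac1{W_{j+1}}\Bigr)+\frac{A_{J+1}}{W_{J+1}}-\frac c{W_1}.
\]
Now substitute the lower bounds on $\cA(I_j)$.
\end{proof}

The first ladder accounts for the term $\rho k$ in $\theta$.

\begin{lemma}\label{lem:blocks}
For each integer $1\le M\le k$ there is a ladder on $M$ resources, with a linear objective and respecting the bounds $d,k,\rho$, for which every $a$-good algorithm satisfies $a\,\bigl(\Gamma(d,\ln(M\rho))-3\bigr)\le\eta$.
\end{lemma}
\begin{proof}
Let $J=d-1$, $q=(M\rho)^{1/J}$, $W_j=q^{j-1}$, $h=0$ and $c=0$. All positive coefficients equal one.

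If $W_j\ge M$, which includes the case $j=J+1$, then $E_j$ has one element for each resource, of value $W_j/M\in[1,\rho]$. Thus $v(E_j)=W_j$.

If $W_j<M$, let $n_j=\lceil M/W_j\rceil\le M$. Then $E_j$ has $\lfloor M/n_j\rfloor$ elements of value one, which use disjoint blocks of $n_j$ resources. Thus $v_e\le W_j\bar b_e$, and
\[
v(E_j)\ \ge\ \frac{W_j}{1+W_j/M}-1\ \ge\ W_j\Bigl(1-\frac{W_j}M-\frac1{W_j}\Bigr).
\]

Each row meets each $E_j$ at most once, and all densities lie in $[1,\rho]$. So the bounds are respected. By summing two geometric series, the sum in Lemma~\ref{lem:ladder} is at least
\[
\Bigl(1-\frac1q\Bigr)\Bigl(J-\sum_{j:\,W_j<M}\Bigl(\frac{W_j}M+\frac1{W_j}\Bigr)\Bigr)\ \ge\ \Gamma(d-1,\ln(M\rho))-2\ \ge\ \Gamma(d,\ln(M\rho))-3.\qedhere
\]
\end{proof}

The term $\rho\eta md$ comes from submodularity. A bounded term in the objective can raise all small singleton values to one, while the marginal values still vary over a wide range.

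\begin{lemma}\label{lem:hard}
Let $\Lambda^-$ be as in \eqref{eq:Lambda}, and suppose that $\Lambda^->0$. There is a ladder on at most $\lceil m/2\rceil$ resources, respecting the bounds $d,k,\rho$, for which every $a$-good algorithm satisfies $a\Lambda^-\le\eta$.
\end{lemma}
\begin{proof}
If $k\ge\eta md$, use Lemma~\ref{lem:blocks} with $M=\lceil k/2\rceil$. Then $M\rho\ge\theta/4$, so $\Gamma(d,\ln(M\rho))-3\ge\Lambda-\ln4-3\ge\Lambda^-$.

Otherwise $\theta\le2\rho\eta md$. Put
\[
M=\lceil m/2\rceil,\quad J=\min\{d-1,\lceil\Lambda^2\rceil\},\quad B=\Bigl\lfloor\frac d{J+1}\Bigr\rfloor,\quad W_1=\frac\Lambda\eta,\quad W_{J+1}=\rho MB .
\]
Since $B\ge d/(2(\Lambda^2+2))$, we have $W_{J+1}/W_1\ge\theta/(8(\Lambda+2)^3)$. Hence
\begin{equation}\label{eq:T}
T:=\ln(W_{J+1}/W_1)\ \ge\ \ln\theta-3\ln(\Lambda+2)-3\ \ge\ \Lambda^-+2\ >\ 0 .
\end{equation}
Let the levels increase geometrically from $W_1$ to $W_{J+1}$. For each resource, $E_j$ has $B$ elements that use $1/B$ of this resource and nothing else. They have $v_e=W_j/(MB)=W_j\bar b_e$, so $v(E_j)=W_j$. Let
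\[
h(S)=\max\bigl(\{0\}\cup\{1-v_e:e\in S\}\bigr),
\]
which is monotone and submodular, with $c=1$. The singleton values are $w_e=\max\{1,v_e\}\in[1,\rho]$, and each row has $(J+1)B\le d$ elements. So the bounds are respected.

The sum in Lemma~\ref{lem:ladder} equals $\Gamma(J,T)$. We claim that $\Gamma(J,\ln\theta)\ge\Lambda-1$. If $J=d-1$, this is the Lipschitz property. Otherwise $J\ge\Lambda^2$, and $\Gamma(J,\ln\theta)\ge\Gamma(J,\Lambda)\ge\Lambda-1/2$. By \eqref{eq:T} we conclude that $\Gamma(J,T)\ge\Lambda^-+1$. Lemma~\ref{lem:ladder} now gives
\[
a(\Lambda^-+1)\ \le\ \eta\,(1+1/\Lambda)\ \le\ \eta\,(1+1/\Lambda^-),
\]
that is, $a\Lambda^-\le\eta$.
\end{proof}

\subsection{Smooth objectives}

To bring in $\lambda$ and $\mu$, we let the last element of the input reveal a bonus that the algorithm is very unlikely to have earned.

Call $f_0$ \emph{$\mu$-flat} if it is monotone and submodular, $f_0(\emptyset)=0$, and with $v_e=f_0(\{e\})$ its multilinear extension satisfies
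\[
\sum_{e\in S}\nabla_eF_0(x)\ \ge\ v(S)-\mu F_0(x)\qquad\text{for all } S\text{ and } x .
\]
Non-negative linear functions are $\mu$-flat, and so are non-negative combinations of $\mu$-flat functions. A $\mu$-flat function is strongly $(\lambda,\mu)$-smooth for all $\lambda\le1$, because $f_0\le v$ and $\nabla F_0$ is non-increasing.

We need one more example. For a set $E$ of $n>\mu$ elements, let
\[
\phi_E(S)=\psi_n\Bigl(\frac{|S\cap E|}n\Bigr),\qquad\psi_n(\ell)=\frac{1-(1-\mu/n)^{n\ell}}{\mu},
\]
with $\psi_n(\ell)=\ell$ if $\mu=0$. The function $\psi_n$ is concave and increasing. So $\phi_E$ is monotone and submodular, its singleton values on $E$ are $1/n$, and $\phi_E\le\min\{1,1/\mu\}$. For $\mu>0$ its extension is $\Phi_E(x)=\frac1\mu\bigl(1-\prod_{e\in E}(1-\mu x_e/n)\bigr)$. Hence $\nabla_e\Phi_E(x)\ge(1-\mu\Phi_E(x))/n$ for $e\in E$, and $\phi_E$ is $\mu$-flat.

\begin{lemma}\label{lem:lock}
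Let $I$ have objective $f_0+h$, where $f_0$ is $\mu$-flat with singleton values $v_e$, and $h$ is non-negative, monotone and strongly $(\lambda,\mu)$-smooth. Let $V$ be the maximum of $\sum_ev_ex_e$ over feasible $x$. Suppose that $I$ leaves $m'\ge1$ resources unused, and let $1\le p\le d/2$ be an integer.

Then $I$ has a family of continuations with strongly $(\lambda,\mu)$-smooth objectives, with the same bounds $d,k,\rho$ and with new coefficients in $\{0,1/p\}$, such that every algorithm that is $R$-robust on this family satisfies
\[
\cA(I)\ \ge\ \bigl(R-2^{-pm'}\bigr)\,V/\lambda .
\]
\end{lemma}
\begin{proof}
For each of the $m'$ unused resources, release $p$ pairs of elements that use $1/p$ of this resource and nothing else. Then release an element $z$ that uses no resource. No new element is predicted. Let $G$ consist of $z$ and one element of each pair, chosen independently and uniformly. The objective is
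\[
f_G(S)=f_0(S)+h(S)+\one[G\subseteq S]\cdot\bigl(v(S)/\lambda-f_0(S)\bigr),
\]
where $f_0$, $h$ and $v$ ignore the new elements. Old singleton values are unchanged and new ones are zero, so the bounds $d,k,\rho$ still hold.

The marginal value of $e$ under $f_0$ is at most $v_e$. Hence the last term of $f_G$ is non-negative and monotone, and $f_0+h\le f_G\le v/\lambda+h$. Let $H$ and $F_G$ be the extensions of $h$ and $f_G$. For $x^e\le x$,
\begin{align*}
\sum_{e\in S}\nabla_eF_G(x^e)&\ge\sum_{e\in S}\nabla_eF_0(x)+\sum_{e\in S}\nabla_eH(x^e)\\
&\ge v(S)-\mu F_0(x)+\lambda h(S)-\mu H(x)\ \ge\ \lambda f_G(S)-\mu F_G(x).
\end{align*}
So $f_G$ is strongly $(\lambda,\mu)$-smooth. Its optimum is at least $V/\lambda$, since $G$ can be added to any feasible solution of $I$.

The algorithm's value is at most $F_0(x)+H(x)+\frac V\lambda\prod_{e\in G\setminus\{z\}}x_e$. Its decisions before $z$ are independent of $G$. Conditioned on them, the product has expectation $\prod_{\{e,e'\}}(x_e+x_{e'})/2$, taken over all pairs. By feasibility, the $p$ factors that belong to one resource have average at most $1/2$, so their product is at most $2^{-p}$. Averaging the robustness guarantee over $G$ gives $RV/\lambda\le\cA(I)+2^{-pm'}V/\lambda$.
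\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (i) is trivial if $\Lambda^-\le0$. Otherwise it is Lemma~\ref{lem:hard} with $a=R$.

For (ii), let $m'=\lfloor m/2\rfloor$, $p=\lfloor d/2\rfloor$ and $a=(R-2^{-pm'})/\lambda$. We may assume $a>0$, and we must show that $a\Lambda^-\le\eta$ and $a\mu\le1$.

For the first inequality assume $\Lambda^->0$, and take the ladder of Lemma~\ref{lem:hard}. It leaves $m'$ resources unused. By Lemma~\ref{lem:sub}, both $h$ and $v+h$ are strongly $(\lambda,\mu)$-smooth. Lemma~\ref{lem:lock} with $f_0=v$ gives $\cA(I_j)\ge a\,v(E_j)$ for $j\le J$. The objective of $I_{J+1}$ is submodular, so $r(\eta)\ge1-\eta$ there. Thus the algorithm is $a$-good, and $a\Lambda^-\le\eta$.

For the second inequality, apply Lemma~\ref{lem:lock} to a set $E$ of more than $\mu$ elements that use no resource, with $f_0=\phi_E$ and $h=0$. Here $V=1$ and $\cA(I)\le1/\mu$.
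\end{proof}

\section{Packing with Locally Smooth Objectives}\label{sec:local}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\textbf{Algorithm.}
Let $u_e=1/\max\{1,\max_ib_{i,e}\}$. Every feasible vector is at most $u$. Set $x_e=1-(d-1)s$ if $e$ is trusted, and $x_e=su_e$ otherwise.

An element that is not trusted uses at most $s$ of any resource. So a row without trusted elements has load at most $ds\le1$. In any other row the trusted elements use at most $1-(d-1)s$ together, and there are at most $d-1$ further elements. Hence $x$ is feasible.

\smallskip\noindent\textbf{Consistency and robustness.}
We have $1-(d-1)s\ge\max\{1-\eta,s\}$. So the algorithm is $r(\eta)$-consistent, and $x\ge sx^*$ for an optimal $x^*$. Let $\varphi(t)=F(tx^*)$. Apply local smoothness at the point $tx^*$, and average over a set $S$ drawn from $x^*$. This gives $\varphi'(t)\ge\lambda\,\cO(I)-\mu\varphi(t)$. Since $\varphi(0)\ge0$, integration yields
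\[
F(x)\ \ge\ \varphi(s)\ \ge\ \frac\lambda\mu\bigl(1-\exp(-\mu s)\bigr)\,\cO(I).
\]

\noindent\textbf{Lower bound.}
Consider an $r(\eta)$-consistent and $R$-robust algorithm. Take an integer $n>\mu$, and let $m=2n$ and $q=n+1$. Each of the sets $E_1,\dots,E_d$ has one element for each of the first $n$ resources, with coefficient one. The instance $I_j$ releases $E_1,\dots,E_j$, predicts nothing, and has the $\mu$-flat objective $\sum_{j'\le j}q^{j'}\phi_{E_{j'}}$. Let $\ell_j=\frac1n\E\bigl[\sum_{e\in E_j}x_e\bigr]$.

By Jensen's inequality and $\sum_{j'<j}q^{j'}\le q^j/n$, we have $\cA(I_j)\le q^j(\psi_n(\ell_j)+1/n)$. Lemma~\ref{lem:lock} applies with $h=0$, $p=1$, $m'=n$ and $V=q^j$. It gives
\begin{equation}\label{eq:each}
R\ \le\ \lambda\bigl(\psi_n(\ell_j)+1/n\bigr)+2^{-n}\qquad\text{for } j=1,\dots,d .
\end{equation}

Feasibility on $I_d$ gives $\sum_{j\le d}\ell_j\le1$. Next, continue $I_{d-1}$ differently: the elements of $E_d$ are now all predicted, and each has additive value $q^d/n$. The objective is still $\mu$-flat, and in particular submodular. So consistency requires
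\[
(1-\eta)\,q^d\ \le\ q^d\Bigl(\frac1n+1-\sum_{j<d}\ell_j\Bigr).
\]
Together these two bounds show that some $\ell_j$ is at most $s+1/n$. Insert this in \eqref{eq:each} and let $n\to\infty$. We obtain $R\le\frac\lambda\mu(1-\exp(-\mu s))$. All coefficients that we used lie in $\{0,1\}$.
\end{proof}

Finally, bounding $m$ and $\rho$ does not restore a logarithmic guarantee under local smoothness.

\begin{proposition}\label{prop:local}
Let $n\ge1$, $m=1$, $\rho=2$ and $d=n^2+n$. Every algorithm for $(\frac12,\frac12)$-locally smooth objectives has robustness at most $3/n$.
\end{proposition}
\begin{proof}
Every element uses $1/(2n)$ of the resource. First $n^2$ elements are released, and $Y$ is a uniformly random subset of $n$ of them. Then a set $Z$ of $n$ further elements is released. Let
\[
f(S)=\one[S\ne\emptyset]+\chi(S),\qquad\chi(S)=\min\{2|S\cap Y|+1,\ 2|S\cap Z|\},
\]
where $\chi$ is the function of \cite{EDFK}. All singleton values are $1$ or $2$.

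For any set $X$, the two terms in $\chi(X)$ differ in parity. Let $Q\in\{Y,Z\}$ be the set that gives the smaller one. Each element of $Q\setminus X$ has marginal value at least one at $X$, and $\chi(S)\le\chi(X)+2|(S\cap Q)\setminus X|$. Hence
\[
\sum_{e\in S}\bigl(\chi(X\cup\{e\})-\chi(X\setminus\{e\})\bigr)\ \ge\ \tfrac12\bigl(\chi(S)-\chi(X)\bigr).
\]
Taking expectations shows that $\chi$ is $(\frac12,\frac12)$-locally smooth. So is $\one[S\neq\emptyset]$, by Lemma~\ref{lem:sub}, and therefore so is $f$.

The decisions on the first $n^2$ elements are independent of $Y$, and they sum to at most $2n$. Thus $\E[\sum_{e\in Y}x_e]\le2$, and the algorithm's expected value is at most $6$. The feasible set $Y\cup Z$ has value $2n+1$.
\end{proof}

\section{Conclusion}

In online packing, giving a share $1-\eta$ to the prediction costs a factor $\eta$ in the leading term of the robustness. We determined the optimal robustness exactly when only the smoothness and the row sparsity are bounded. When the singleton densities and the number of resources are bounded as well, we determined it up to lower-order terms for strongly smooth objectives with fixed $\lambda$ and $\mu$.

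Two gaps remain. The bounds $\Lambda^-$ and $\Lambda^+$ differ by a term of order $\log\Lambda$. In addition, when $\mu$ is comparable to $\Lambda/\eta$, the main terms in Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor of up to $2+o(1)$.

\begin{thebibliography}{99}

\bibitem{BMKK} A.~Badanidiyuru, B.~Mirzasoleiman, A.~Karbasi and A.~Krause. Streaming submodular maximization: massive data summarization on the fly. In \emph{KDD}, 2014.

\bibitem{BMS} \'E.~Bamas, A.~Maggiori and O.~Svensson. The primal-dual method for learning augmented algorithms. In \emph{NeurIPS}, 2020.

\bibitem{BFNS} N.~Buchbinder, M.~Feldman, J.~Naor and R.~Schwartz. Submodular maximization with cardinality constraints. In \emph{SODA}, 2014.

\bibitem{BN} N.~Buchbinder and J.~Naor. Online primal-dual algorithms for covering and packing. \emph{Mathematics of Operations Research}, 34(2):270--286, 2009.

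\bibitem{CCPV} G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem{CJTW} T-H.~H.~Chan, S.~H.-C.~Jiang, Z.~G.~Tang and X.~Wu. Online submodular maximization problem with vector packing constraint. arXiv:1706.06922, 2017.

\bibitem{DKLSMH} M.~Daneshvaramoli, H.~Karisani, A.~Lechowicz, B.~Sun, C.~Musco and M.~Hajiesmaili. Near-optimal consistency-robustness trade-offs for learning-augmented online knapsack problems. arXiv:2406.18752, 2024.

\bibitem{EDFK} E.~R.~Elenberg, A.~G.~Dimakis, M.~Feldman and A.~Karbasi. Streaming weak submodularity: interpreting neural networks on the fly. arXiv:1703.02647, 2017.

\bibitem{EFKT} R.~El-Yaniv, A.~Fiat, R.~M.~Karp and G.~Turpin. Optimal search and one-way trading online algorithms. \emph{Algorithmica}, 30(1), 2001.

\bibitem{GLS} E.~Grigorescu, Y.-S.~Lin and M.~Song. Learning-augmented algorithms for online concave packing and convex covering problems. arXiv:2411.08332, 2024. See also arXiv:2406.03574.

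\bibitem{LV} T.~Lykouris and S.~Vassilvitskii. Competitive caching with machine learned advice. In \emph{ICML}, 2018.

\bibitem{PSK} M.~Purohit, Z.~Svitkina and R.~Kumar. Improving online algorithms via ML predictions. In \emph{NeurIPS}, 2018.

\bibitem{SEF} O.~Sadeghi, R.~Eghbali and M.~Fazel. Competitive algorithms for online budget-constrained continuous DR-submodular problems. arXiv:1907.00312, 2019.

\bibitem{Thang} N.~K.~Thắng. Online primal-dual algorithms with configuration linear programs. In \emph{ISAAC}, LIPIcs 181, 45:1--45:16, 2020. arXiv:1708.04903.

\bibitem{TD} N.~K.~Thắng and C.~D\"urr. Online primal-dual algorithms with predictions for packing problems. arXiv:2110.00391, 2021.

\bibitem{TU} T.~Tr\"obst and R.~Udwani. Almost tight bounds for online hypergraph matching. arXiv:2402.08775, 2024.

\bibitem{ZCL} Y.~Zhou, D.~Chakrabarty and R.~Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. In \emph{WINE}, 2008.

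\end{thebibliography}

\end{document}
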